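\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\seq}{\operatorname{seq}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\grid}{\operatorname{grid}}
\newcommand{\dimFS}{\dim_{\mathrm{FS}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\prefix}{\!\upharpoonright\!}

\title{On the Finite-State Limits of the Equidistribution Criterion\\ for Separator Enumerators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A separator enumerator $f$ uses words over $k$ letters to name a dense set of reals in $[0,1)$. It determines a finite-state dimension, a notion of $f$-normality, and best approximations $a_n^f(x)$ from below by names of length at most $n$. Pulari proved that, when $f$ is given by an invertible synchronous Mealy machine, $x$ is $f$-normal exactly when $(k^na_n^f(x))$ is $k$-adically equidistributed. The same paper gave an $O(n\log n)$-time enumerator with an equidistributed point of dimension zero, and asked what happens for non-invertible finite-state machines and for pushdown machines.

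We show that equidistribution implies $f$-normality whenever the digits of $f$ are written by a one-way finite-state transducer, even a non-invertible, asynchronous and nondeterministic one. Hence no one-tape Turing machine computes the digits of a counterexample to this implication in time $o(n\log n)$, and this bound is tight. For deterministic one-way finite-state transducers without an end marker, the full equivalence holds if and only if $f$ is piecewise given by invertible Mealy machines, which can be tested in polynomial time. With an end marker, and with integer parts taken when $k^na_n^f(x)$ is not an integer, it is undecidable whether the equivalence holds. Finally, we construct an enumerator with an equidistributed point of dimension zero that is computed both by a deterministic pushdown transducer with $\lambda$-moves and by a deterministic two-way finite-state transducer.
\end{abstract}

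\section{Introduction}

The finite-state dimension of a sequence, defined by Dai, Lathrop, Lutz and Mayordomo~\cite{Dai}, is its information rate as seen by finite automata. It is the best rate at which a finite-state transducer can produce prefixes of the sequence~\cite{DotyMoser}, and it equals $1$ exactly for normal sequences~\cite{Bourke}. To obtain a point-to-set principle for this dimension, Mayordomo~\cite{Mayordomo} replaced base-$k$ notation by an arbitrary map $f:\Sigma^*\to[0,1)$ with dense image, called a \emph{separator enumerator}. Each such map has its own dimension $\dimFS^f$, and the points of dimension $1$ are called \emph{$f$-normal}. Calvert et al.~\cite{Calvert} studied normality with respect to whole classes of representations.

Let $a_n^f(x)$ be the largest number not exceeding $x$ that has a name of length at most $n$. Mayordomo asked whether $f$-normality can be read off from the distribution of $(k^na_n^f(x))$. Pulari~\cite{Pulari} showed that in general it cannot. However, for \emph{finite-state coherent} enumerators, whose digits are written by an invertible synchronous Mealy machine, $f$-normality is equivalent to $k$-adic equidistribution of this sequence~\cite[Theorem~4]{Pulari}. We call this equivalence the \emph{equidistribution criterion}. Pulari also gave an enumerator, computable in time $O(n\log n)$ on a log-cost RAM, for which a point of dimension zero has an equidistributed sequence~\cite[Theorem~5]{Pulari}. That paper ends by asking how widely the criterion holds, and in particular the following.

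\medskip
\noindent\emph{Can invertibility be weakened for finite-state enumerators? Can an enumerator computed by a deterministic pushdown transducer have an equidistributed point of dimension less than $1$?}
\medskip

We answer both questions. The two directions of the criterion turn out to behave very differently.

Equidistribution implies $f$-normality for \emph{every} enumerator whose digits are written by a one-way finite-state transducer (Theorem~\ref{thm:sound}). No invertibility, synchrony or determinism is needed. In this generality $a_n^f(x)$ need not be a truncation of $x$, and its $n$th digit may have nothing to do with $x$. The main observation is that each transducer has a fixed word $W$ that never occurs in a best approximation after the first digit at which it differs from $x$. Equidistribution forces $W$ to occur near position $n$ for most $n$, which certifies the digits before it. As a consequence, a one-tape Turing machine cannot compute the digits of a counterexample to this implication in time $o(n\log n)$. Pulari's example attains this bound (Corollary~\ref{cor:time}).

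The other direction is rigid. For deterministic finite-state transducers without an end marker, the model used in~\cite{DotyMoser,Mayordomo,Pulari}, the criterion holds if and only if $f$ is glued together from finite-state coherent enumerators along a length-preserving exchange of prefixes (Theorem~\ref{thm:rigid}). Thus in this model Pulari's positive theorem is best possible up to gluing. If the transducer can detect the end of its input, there is no effective characterization at all: the criterion, read with integer parts, is undecidable (Theorem~\ref{thm:undec}).

Finally, Theorem~\ref{thm:sound} does not survive a stack or a two-way head. We construct one enumerator, computed both by a deterministic pushdown transducer with $\lambda$-moves and by a deterministic two-way finite-state transducer, that has an equidistributed point of dimension $0$ (Theorem~\ref{thm:zero}). This answers the pushdown question with the smallest possible dimension.

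Several earlier results are close to ours. Nondeterminism does not help finite automata to compress normal sequences~\cite{BCH,KS}, and our preliminary Proposition~\ref{prop:dim} is a version of this principle for enumerators. Carton and Orduna~\cite{CO} showed how to decide whether a deterministic transducer preserves normality. That property concerns infinite outputs, whereas the criterion also depends on the lengths of competing names. Doty and Nichols~\cite{DN} and Carton and Perifel~\cite{CP} used a stack to exploit a word followed by its reversal. Our example also uses reversal, but for a different purpose, namely to place a counter in the last digits of each approximation. Having a counter there is the idea of Pulari's example.

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:sound} proves that equidistribution implies normality and derives the time bound. Section~\ref{sec:rigid} treats the converse, and Section~\ref{sec:zero} contains the counterexample.

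\section{Preliminaries}\label{sec:prelim}

Fix $k\ge2$ and $\Sigma=\{0,\dots,k-1\}$. We write $\lambda$ for the empty word, $u\sqsubseteq v$ if $u$ is a prefix of $v$, and $X\prefix n$ for the first $n$ letters of $X$. Let $\val(u)$ be the integer with base-$k$ numeral $u$, and let $\grid(u)=\val(u)/k^{|u|}$, with $\grid(\lambda)=0$. The expansion $\seq_k(x)$ of $x\in[0,1)$ is the one that is not eventually $k-1$. It begins with $u$ exactly when $x$ lies in
\[
I(u)=\bigl[\grid(u),\ \grid(u)+k^{-|u|}\bigr).
\]
The closure of this interval is $\bar I(u)$. \emph{Normal} means normal to base $k$, and the \emph{frequency} of a set of positive integers is its natural density.

\begin{definition}[Finite-state transducer]
A \emph{finite-state transducer} (FST) is a tuple $T=(Q,\delta,\nu,q_0)$ with $Q$ finite, $\delta:Q\times\Sigma\to Q$, $\nu:Q\times\Sigma\to\Sigma^*$ and $q_0\in Q$. We write $\delta(q,w)$ for the state reached, and $\nu(q,w)$ for the concatenated output, when $w$ is read from $q$. Put $T(w)=\nu(q_0,w)$ and $K^T(w)=\min\{|\pi|:T(\pi)=w\}$, where $\min\emptyset=\infty$.
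\end{definition}

\begin{definition}[Separator enumerator and $f$-normality \cite{Mayordomo}]
A \emph{separator enumerator} (SE) is a map $f:\Sigma^*\to[0,1)$ with dense image. For $x\in[0,1)$ put
\[
K^{T,f}_\eta(x)=\min\{K^T(w):|f(w)-x|<\eta\},\qquad
\dimFS^f(x)=\inf_T\,\liminf_{\eta\to0^+}\frac{K^{T,f}_\eta(x)}{\log_k(1/\eta)},
\]
where $T$ ranges over FSTs. The point $x$ is \emph{$f$-normal} if $\dimFS^f(x)=1$.
\end{definition}

For the standard enumerator $\grid$ these are the classical notions.

\begin{fact}[{\cite{DotyMoser}, \cite[Theorem~3.3]{Mayordomo}, \cite{Bourke}}]\label{fact:std}
Let $x\in[0,1)$ and $X=\seq_k(x)$. Then
\[
\dimFS(X)=\inf_T\liminf_{n\to\infty}\frac{K^T(X\prefix n)}{n}=\dimFS^{\grid}(x),
\]
and this value is $1$ if and only if $x$ is normal.
\end{fact}

\begin{definition}[Equidistribution criterion]
For an SE $f$ and $x\in[0,1)$ let
\[
a_n^f(x)=\max\{f(w):|w|\le n,\ f(w)\le x\},\qquad b_n^f(x)=\lfloor k^na_n^f(x)\rfloor,
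\]
where $\max\emptyset=0$. An integer sequence $(b_n)$ is \emph{$k$-adically equidistributed} if $\{n:b_n\equiv r \pmod{k^m}\}$ has frequency $k^{-m}$ for all $m$ and $r$. We call $x$ \emph{$f$-equidistributed} if $(b_n^f(x))$ is $k$-adically equidistributed. We say that $f$ \emph{satisfies the criterion} if its $f$-normal points are exactly its $f$-equidistributed points.
\end{definition}

When $k^na_n^f(x)$ is an integer for all $n$, this is the notion of~\cite{Pulari}. Taking integer parts extends it to all enumerators. Directly from the definitions, $x$ is normal if and only if $(\lfloor k^nx\rfloor)$ is $k$-adically equidistributed.

We use the three usual kinds of one-way finite-state function; see~\cite{Berstel}. A \emph{nondeterministic transducer} is a finite directed graph with sets of initial and final states, whose edges carry input--output labels in $(\Sigma\cup\{\lambda\})^2$. A path is \emph{accepting} if it leads from an initial to a final state. The labels of the accepting paths form a \emph{rational relation}. Rational relations are closed under inverse and composition, and they map regular languages to regular languages.

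\begin{definition}[Finite-state enumerators]
Let $F:\Sigma^*\to\Sigma^*$ be such that $f=\grid\circ F$ is an SE. We call $f$
\begin{itemize}
\item \emph{rational} if the graph of $F$ is a rational relation;
\item \emph{subsequential} if $F(w)$ is the output of an FST on $w$, followed by a word that depends only on the last state (the response to an end marker);
\item \emph{sequential} if $F$ is computed by an FST;
\item \emph{finite-state coherent} \cite{Pulari} if $F$ is computed by an invertible synchronous Mealy machine, that is, an FST in which each map $a\mapsto\nu(q,a)$ is a permutation of $\Sigma$.
\end{itemize}
\end{definition}

Each class contains the next. Note that if $\grid(v)$ is an interior point of $I(u)$, then $u$ is a proper prefix of $v$. Hence, whenever $\grid\circ F$ is an SE,
\begin{equation}\label{eq:dense}
\text{every word is a prefix of $F(w)$ for some $w$.}
\end{equation}
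In particular, a synchronous Mealy machine that defines an SE is onto on each $\Sigma^n$, so it is invertible at every reachable state. To give up invertibility one must therefore also give up synchrony.

\section{Equidistribution implies normality for all rational enumerators}\label{sec:sound}

\subsection{Preliminary lemmas}

An FST can resolve the choices of a nondeterministic transducer with a small amount of advice.

\begin{lemma}\label{lem:advice}
For every rational relation $R$ and $\varepsilon>0$ there are an FST $S$ and a constant $c$ such that each $\pi$ in the domain of $R$ has some $v$ with $(\pi,v)\in R$ and $K^S(v)\le(1+\varepsilon)|\pi|+c$.
\end{lemma}

\begin{proof}
Take a transducer for $R$ with $s$ states, and integers $c_0,L$ with $k^{c_0}\ge ks^2$ and $L\ge c_0/\varepsilon$. Consider the triples $(p,y,q)$ such that $|y|\le L$ and some path from $p$ to $q$ reads $y$. There are at most $k^{L+c_0}$ of them. Fix one such path for each triple, and give the triples distinct codes of length $L+c_0$. The FST $S$ reads codes and writes the outputs of the corresponding paths.

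Cut an accepting path with input $\pi$ into at most $|\pi|/L+1$ pieces, each reading at most $L$ letters, and replace each piece by the fixed path for its triple. The result is an accepting path with input $\pi$. Its output $v$ satisfies $K^S(v)\le(L+c_0)(|\pi|/L+1)$.
\end{proof}

This extends the invariance of dimension in \cite[Proposition~1]{Pulari} to all rational enumerators.

\begin{proposition}\label{prop:dim}
If $f$ is a rational enumerator, then $\dimFS^f(x)=\dimFS(\seq_k(x))$ for all $x$. In particular, $x$ is $f$-normal if and only if it is normal.
\end{proposition}

\begin{proof}
Let $f=\grid\circ F$ and $X=\seq_k(x)$. Fix an FST $T$ and $\varepsilon>0$. Lemma~\ref{lem:advice}, applied to the graph of $F\circ T$, gives $S$ and $c$ with
\[
K_\eta^{S,\grid}(x)\le(1+\varepsilon)K_\eta^{T,f}(x)+c\quad\text{for all }\eta>0.
\]
Next, the relation $\{(\pi,w):T(\pi)\sqsubseteq F(w)\}$ is rational, and its domain is $\Sigma^*$ by~\eqref{eq:dense}. If $X\prefix n\sqsubseteq F(w)$, then $|f(w)-x|<k^{-n}$. So Lemma~\ref{lem:advice} gives $S'$ and $c'$ with
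\[
K^{S',f}_{k^{-n}}(x)\le(1+\varepsilon)K^T(X\prefix n)+c'\quad\text{for all }n.
\]
Since $T$ and $\varepsilon$ are arbitrary, both inequalities between the dimensions follow from Fact~\ref{fact:std}.
\end{proof}

The next lemma is the key to Theorems~\ref{thm:sound} and~\ref{thm:rigid}. Permuting consecutive factors to move a word in lexicographic order is a classical device, familiar from Shirshov's theorem~\cite[Chapter~7]{Lothaire}. It is useful here because permuting loops of a transducer does not change the length of the name.

\begin{lemma}[Exchange lemma]\label{lem:exchange}
For every rational enumerator $f$ there is a word $W$ ending in $1$ such that, for all $x\in[0,1)$, $n\in\N$ and $\alpha\in\Sigma^*$,
\[
\alpha W\sqsubseteq\seq_k\bigl(a_n^f(x)\bigr)\quad\Longrightarrow\quad\alpha\sqsubseteq\seq_k(x).
\]
\end{lemma}

\begin{proof}
Let $f=\grid\circ F$, where $F$ has a nondeterministic transducer with $s$ states. Choose words $v_1<v_2<\dots<v_{2s+1}$ of equal length, listed in lexicographic order, and put $W=v_1\cdots v_{2s+1}1$.

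Assume the hypothesis. Then $a_n^f(x)>0$, so $a_n^f(x)=f(w)$ for some $w$ with $|w|\le n$. Since $W$ ends in $1$, we have $\alpha W\sqsubseteq F(w)$. Take an accepting path with input $w$. For each $i\le 2s+1$, mark a moment at which its output so far is $\alpha v_1\cdots v_{i-1}$. Three of the marks, say $h<i<j$, are at the same state. Exchange the loop from mark $h$ to mark $i$ with the loop from mark $i$ to mark $j$.

The new path is accepting, its input $w'$ has length $|w|$, and its output $F(w')$ begins with $\alpha v_1\cdots v_{h-1}v_i$. Since $v_i>v_h$, we get $f(w')>f(w)$. The maximality of $a_n^f(x)$ now forces $f(w)\le x<f(w')$. Both $f(w)$ and $f(w')$ lie in the interval $I(\alpha)$, and hence so does $x$.
\end{proof}

\subsection{The implication}

The proof works equally well for uniform distribution modulo $1$, the other natural reading of Mayordomo's question.

\begin{theorem}\label{thm:sound}
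Let $f$ be a rational enumerator and $x\in[0,1)$. Suppose that $x$ is $f$-equidistributed, or that $(k^na_n^f(x))$ is uniformly distributed modulo $1$. Then $x$ is normal and $f$-normal.
\end{theorem}

\begin{proof}
Take $W$ from Lemma~\ref{lem:exchange}, and let $\varepsilon_m$ be the proportion of words of length $m$ that do not contain $W$. Then $\varepsilon_m\le(1-k^{-|W|})^{\lfloor m/|W|\rfloor}\to0$.

Fix $\ell,m\ge1$ and put $L=\ell+m$. Let $\theta=L$ under the first hypothesis and $\theta=0$ under the second. For $n\ge L$, let $Y_n$ consist of the digits of $a_n^f(x)$ in positions $n-\theta+1,\dots,n-\theta+L$. In either case, $\{n:Y_n=y\}$ has frequency $k^{-L}$ for each $y\in\Sigma^L$.

If the last $m$ letters of $Y_n$ contain $W$, then by Lemma~\ref{lem:exchange} its first $\ell$ letters are the digits of $x$ in positions $n-\theta+1,\dots,n-\theta+\ell$. The remaining $n$ have frequency $\varepsilon_m$. Hence the upper and lower frequencies of each $u\in\Sigma^\ell$ in $\seq_k(x)$ are within $\varepsilon_m$ of $k^{-\ell}$. Letting $m\to\infty$ shows that $x$ is normal. By Proposition~\ref{prop:dim} it is $f$-normal.
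\end{proof}

Levelwise surjectivity and being bounded-to-one were suggested in~\cite{Pulari} as possible substitutes for invertibility. The first suffices and the second does not.

\begin{corollary}\label{cor:onto}
Let $f$ be a rational enumerator such that, for every $n$, each point of $\grid(\Sigma^n)$ has a name of length at most $n$. Then $f$ satisfies the criterion. On the other hand, some sequential enumerator $f$ is $k$-to-one on each $\Sigma^n$, $n\ge1$, and has no $f$-equidistributed point.
\end{corollary}

\begin{proof}
In the first case $\lfloor k^nx\rfloor/k^n\le a_n^f(x)\le x$. Thus $b_n^f(x)=\lfloor k^nx\rfloor$, and Proposition~\ref{prop:dim} applies. For the second, let $F$ delete the first letter of its input. Then $k$ divides $b_n^f(x)$ for all $n\ge 1$.
\end{proof}

\subsection{A tight time bound for one-tape counterexamples}

A deterministic one-tape Turing machine \emph{computes} $F$ if, started on $w$, it halts with $F(w)$ as the nonblank content of its only tape. The \emph{crossing sequence} at a boundary between cells lists the states in which the head crosses that boundary~\cite{Hennie}. We use the following theorem of Kobayashi~\cite{Kobayashi}, as stated in \cite[Lemma~4.2]{TYL}: if the machine runs in time $o(n\log n)$, then the crossing sequences inside the input and at its two ends have length bounded by a constant. The next lemma is a standard kind of consequence.

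\begin{lemma}\label{lem:onetape}
If a one-tape Turing machine computes $F$ in time $o(n\log n)$, then the graph of $F$ is rational.
\end{lemma}

\begin{proof}
By adding one step, we may let the head start just left of the input. The final content of an input cell is determined by its letter $a$ and the crossing sequences $C,C'$ on its two sides. The final content of each of the two half-tapes outside the input is determined by the crossing sequence at its boundary.

Build a transducer whose states are the finitely many crossing sequences in question, together with one initial and one final state. For every triple $(C,a,C')$ that occurs in some computation, add an edge from $C$ to $C'$ that reads $a$ and writes the final content of the cell. For every $C$ that occurs at the left end of an input, add a path from the initial state to $C$ that reads nothing and writes the final content of the left half-tape. Treat right ends symmetrically. Blanks are not written.

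Each computation gives an accepting path labelled $(w,F(w))$. Conversely, two computations with equal crossing sequences at two boundaries can be cut there and pasted together. Pasting from left to right along an accepting path produces a computation with the same input and output as the path.
\end{proof}

\begin{corollary}\label{cor:time}
Let $f=\grid\circ F$ be an SE, where $F$ is computed by a one-tape Turing machine in time $o(n\log n)$. Then every $f$-equidistributed point is $f$-normal. This becomes false if $o(n\log n)$ is replaced by $O(n\log n)$.
\end{corollary}

\begin{proof}
The first claim follows from Lemma~\ref{lem:onetape} and Theorem~\ref{thm:sound}. For the second, take the enumerator of \cite[Theorem~5]{Pulari}, with $f(\lambda)=0$, for which $1/k$ is $f$-equidistributed and has dimension $0$. On an input $w$ of length $n\ge1$, its digit string is $\lambda$, $w$, $w1$, or the $n$-digit numeral of $J_n=k^{n-1}-n$. The choice depends on regular properties of $w$ and on whether $\val(w)\le J_n$. A one-tape machine finds $n$ in base $k$ in time $O(n\log n)$ by carrying a counter along a second track. A constant number of further sweeps suffices to form $J_n$, compare it with $w$, and write the answer.
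\end{proof}

\section{Piecewise coherent enumerators and the converse implication}\label{sec:rigid}

\subsection{Sequential enumerators}

There is an easy way to enlarge the class of finite-state coherent enumerators without losing the criterion. For instance, a transducer may swap the first two letters and copy the rest. The following definition allows all modifications of this kind. We will show that for sequential enumerators there are no others.

\begin{definition}[Piecewise coherent enumerator]
An SE $f$ is \emph{piecewise coherent} if there are a prefix-free set $P\subseteq\Sigma^*$ and, for each $p\in P$, a word $u_p\in\Sigma^{|p|}$ and a finite-state coherent enumerator $g_p$ with the following properties. The intervals $I(u_p)$ are pairwise disjoint, their union contains every normal number, and
\[
f(pw)=\grid(u_p)+k^{-|p|}g_p(w)\qquad(p\in P,\ w\in\Sigma^*).
\]
\end{definition}

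In this subsection $M=(Q,\delta,\nu,q_0)$ is an FST with all states reachable, and $f=\grid\circ M$ is an SE. A state $q$ is \emph{recurrent} if it is reachable from every state that is reachable from $q$. The \emph{delay} of a word $w$ is $d(w)=|w|-|M(w)|$, and $w$ is \emph{tight} if $d(w)=0$. Let $\mu$ be the uniform measure on $\Sigma^\infty$, and let $[w]$ be the set of sequences extending $w$. The monotone limit $\phi(\xi)=\lim_nf(\xi\prefix n)$ defines a Borel map $\phi:\Sigma^\infty\to[0,1]$ with $\phi([w])\subseteq\bar I(M(w))$.

We use the Lebesgue differentiation theorem in the following form~\cite[Theorem~3.22]{Folland}. Let $\rho$ be a finite Borel measure on $\mathbb R$, and let $\rho'$ be the density of its absolutely continuous part. For almost every $x$, one has $\rho(J_n)/|J_n|\to\rho'(x)$ whenever the $J_n$ are intervals with $|J_n|\to0$ that lie within distance $O(|J_n|)$ of $x$.

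The first lemma shows that equidistribution leaves no names to spare.

\begin{lemma}\label{lem:tight}
Suppose that almost every point is $f$-equidistributed. Then:
\begin{enumerate}
\item[(a)] $\phi$ maps $\mu$ to Lebesgue measure, and $d(w)\ge0$ for all $w$.
\item[(b)] If $w$ is tight and $M(w)\sqsubseteq M(v)$, then $w\sqsubseteq v$.
\item[(c)] Every word is a prefix of a tight word, and there is $e:Q\to\N$ with $d(w)=e(\delta(q_0,w))$ for all $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x$ be $f$-equidistributed, and take $W$ from Lemma~\ref{lem:exchange}. For infinitely many $n$, the word $u_n$ formed by the first $n$ digits of $a_n^f(x)$ ends in $W$. We consider only these $n$. By Lemma~\ref{lem:exchange}, $\bar I(u_n)$ lies within distance $k^{|W|-n}$ of $x$. Let $w_n$ be a name of $a_n^f(x)$ with $|w_n|\le n$. Since $W$ ends in $1$, we have $u_n\sqsubseteq M(w_n)$.

(a) Let $\rho$ be the image of $\mu$ under $\phi$. Then $\rho(\bar I(u_n))\ge\mu[w_n]\ge k^{-n}$. So $\rho'\ge1$ almost everywhere on $[0,1]$. As $\rho$ has total mass $1$, it is Lebesgue measure. Hence $k^{-|w|}\le\rho(\bar I(M(w)))=k^{-|M(w)|}$ for every $w$.

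(b) If $w$ is tight, the last inequality is an equality, so
\begin{equation}\label{eq:null}
\mu\bigl(\phi^{-1}(\bar I(M(w)))\setminus[w]\bigr)=0.
\end{equation}
If $M(w)\sqsubseteq M(v)$, it follows that $[v]\setminus[w]$ is null. This means that $w\sqsubseteq v$.

(c) By (a), each $w_n$ is tight of length $n$, and $M(w_n)=u_n$. Suppose that a word $p$ has no tight extension. Let $\rho_p$ be the image under $\phi$ of the restriction of $\mu$ to $[p]$. For $n\ge|p|$ the cylinders $[w_n]$ and $[p]$ are disjoint, so $\rho_p(\bar I(u_n))=0$ by~\eqref{eq:null}. Thus $\rho_p'=0$ almost everywhere. But $\rho_p\le\rho$ is absolutely continuous and has mass $k^{-|p|}$, a contradiction.

Now let $p$ and $p'$ lead to the same state, and let $pz$ be tight. Then $0\le d(p'z)=d(p')-d(p)$. By symmetry $d(p)=d(p')$.
\end{proof}

Since the delay is bounded, the best approximations are truncations most of the time.

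\begin{lemma}\label{lem:trunc}
Suppose that almost every point is $f$-equidistributed, and let $x$ be $f$-equidistributed. Then $a_n^f(x)=\grid(\seq_k(x)\prefix n)$ for all $n$ in a set of frequency $1$.
\end{lemma}

\begin{proof}
Let $D=\max_q e(q)$, $n\ge D$, and $u=\seq_k(x)\prefix(n-D)$. By~\eqref{eq:dense} there is $v$ with $u0^D\sqsubseteq M(v)$, and $|v|\ge n$ since $d(v)\ge0$. The word $M(v\prefix n)$ is a prefix of $M(v)$ of length between $n-D$ and $n$, so $f(v\prefix n)=\grid(u)$. Therefore $\grid(u)\le a_n^f(x)\le x$.

It follows that $b_n^f(x)$ and $\lfloor k^nx\rfloor$ have the same quotient on division by $k^D$. So the nonnegative integer $\lfloor k^nx\rfloor-b_n^f(x)$ is the difference of their remainders. The point $x$ is normal by Theorem~\ref{thm:sound}, so both sequences of remainders have mean $(k^D-1)/2$. The difference thus has mean $0$, and it vanishes with frequency $1$. Finally, $k^na_n^f(x)=b_n^f(x)$ because $d\ge0$.
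\end{proof}

We can now recover an invertible Mealy machine. In a recurrent state, $M$ differs from one only in that it may postpone writing zeros.

\begin{lemma}\label{lem:mealy}
Suppose that almost every point is $f$-equidistributed. For every recurrent state $r$, the map $a\mapsto\nu(r,a)\,0^{e(\delta(r,a))}$ is a bijection from $\Sigma$ onto $0^{e(r)}\Sigma$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tight}(c), some state $q$ with $e(q)=0$ is reachable from $r$. Then $q$ is recurrent and $r$ is reachable from $q$. Fix a word $p$ leading from $q_0$ to $q$. It is tight.

\smallskip\noindent\textbf{Step 1 (words ending in a nonzero digit are written without delay).}
Let $u$ end in a nonzero digit. We find $w$ with $|w|=|u|$ and $\nu(q,w)=u$.

By~\eqref{eq:dense}, some output of $M$ extends $M(p)u$. By Lemma~\ref{lem:tight}(b), its input has the form $pz$, so $u\sqsubseteq\nu(q,z)$. For $\xi\in[p]$, call $t$ \emph{good} if $\xi\prefix t$ leads to $q$ and is followed in $\xi$ by $z$. By the ergodic theorem for finite Markov chains, the good $t$ have positive frequency for $\mu$-almost every $\xi\in[p]$. By Lemma~\ref{lem:tight}(a), we can choose such a $\xi$ for which $x=\phi(\xi)$ is $f$-equidistributed.

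Then $x$ is normal, hence irrational, so all the words $M(\xi\prefix t)$ are prefixes of $\seq_k(x)$. For good $t$, the first $t+|u|$ digits of $x$ are therefore $M(\xi\prefix t)u$. By Lemma~\ref{lem:trunc}, there are a good $t$ and a word $v$ with $|v|\le t+|u|$ and $f(v)=\grid(M(\xi\prefix t)u)$. Since $u$ ends in a nonzero digit and $d(v)\ge0$, we get $M(v)=M(\xi\prefix t)u$ and $|v|=t+|u|$. Lemma~\ref{lem:tight}(b) gives $v=(\xi\prefix t)w$, and this $w$ is as required.

\smallskip\noindent\textbf{Step 2 (filling in the zeros).}
As the delay is bounded, the output $\nu(q,\xi)$ is infinite for every $\xi\in\Sigma^\infty$. Put $Z(u)=\{\xi:u\sqsubseteq\nu(q,\xi)\}$. If $u$ ends in a nonzero digit, then $Z(u)=[w]$ for the word $w$ of Step~1, by Lemma~\ref{lem:tight}(b) applied to the tight word $pw$.

By induction, every $Z(u)$ is a cylinder of length $|u|$. Indeed, $Z(\lambda)=[\lambda]$, and $Z(u)=[w]$ is the disjoint union of the sets $Z(ua)$. The $k-1$ sets with $a\ne0$ are distinct cylinders $[wc]$ with $c\in\Sigma$, so $Z(u0)$ is the remaining one. Thus $Z(N(w))=[w]$ defines a bijection $N$ of $\Sigma^*$ that preserves lengths and prefixes.

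Both $\nu(q,w)$ and $N(w)$ are prefixes of $\nu(q,\xi)$ for $\xi\in[w]$, and the first is shorter by $e(\delta(q,w))$. If $N(w)\prefix j$ ends in a nonzero digit, then it equals $\nu(q,w\prefix j)$ by Step~1. Consequently
\[
N(w)=\nu(q,w)\,0^{e(\delta(q,w))}.
\]
Choose $w$ with $\delta(q,w)=r$. As $a$ ranges over $\Sigma$, the word $N(wa)$ ranges over $N(w)\Sigma$. Cancelling the common prefix $\nu(q,w)$ proves the lemma.
\end{proof}

Together these lemmas give the exact scope of the criterion for sequential enumerators.

\begin{theorem}\label{thm:rigid}
Let $f=\grid\circ M$ be a sequential enumerator, where all states of $M$ are reachable. The following are equivalent.
\begin{enumerate}
\item[(i)] $f$ satisfies the criterion.
\item[(ii)] Almost every point is $f$-equidistributed.
\item[(iii)] There is $e:Q\to\N$ with $e(q_0)=0$ and $e(\delta(q,a))=e(q)+1-|\nu(q,a)|$ for all $q$ and $a$, such that a state with $e=0$ is reachable from every state, and such that $a\mapsto\nu(r,a)0^{e(\delta(r,a))}$ maps $\Sigma$ onto $0^{e(r)}\Sigma$ for every recurrent $r$.
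\item[(iv)] $f$ is piecewise coherent.
\end{enumerate}
In particular, the criterion is decidable in polynomial time for sequential enumerators.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii) follows from Proposition~\ref{prop:dim}, since almost every number is normal. (ii)$\Rightarrow$(iii) follows from Lemmas~\ref{lem:tight} and~\ref{lem:mealy}.

(iii)$\Rightarrow$(iv). On the recurrent states, define an invertible synchronous Mealy machine with transitions $\delta$, whose output on $(r,a)$ is the last letter of $\nu(r,a)0^{e(\delta(r,a))}$. Let $N_q$ be this machine started at a recurrent state $q$ with $e(q)=0$. By induction on $w$, we have $N_q(w)=\nu(q,w)0^{e(\delta(q,w))}$.

Let $P$ be the set of prefix-minimal words leading to such a state. For $p\in P$ put $u_p=M(p)$ and $g_p=\grid\circ N_{\delta(q_0,p)}$. Then $|u_p|=|p|$, and the required formula for $f(pw)$ holds.

The language $U=\{u_p:p\in P\}\Sigma^*$ is regular. Every input has an extension in $P\Sigma^*$, so by~\eqref{eq:dense} every word has an extension in $U$. Take a deterministic automaton for $U$ with all states reachable. Its set of accepting states can be reached from every state and is never left. Treating the states one after another, we obtain a single word $y$ that takes every state to an accepting one. A normal sequence contains $y$, so it begins with some $u_p$. Thus the intervals $I(u_p)$ cover the normal numbers. Their lengths sum to at most $1$ by Kraft's inequality for $P$, so they are pairwise disjoint.

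(iv)$\Rightarrow$(i). Let $x$ be $f$-normal. By Proposition~\ref{prop:dim} it is normal, so it lies in some $I(u_p)$. For $n\ge|p|$, the map $g_p$ sends $\Sigma^{n-|p|}$ onto $\grid(\Sigma^{n-|p|})$, so $\lfloor k^nx\rfloor/k^n$ has a name of length $n$. Hence $b_n^f(x)=\lfloor k^nx\rfloor$ for these $n$, and $x$ is $f$-equidistributed. The other direction is Theorem~\ref{thm:sound}.

Finally, a graph search from $q_0$ determines the only candidate for $e$, and (iii) can then be checked in polynomial time.
\end{proof}

\subsection{Beyond sequential enumerators: undecidability with an end marker}

An end marker creates spare names. The map $aw\mapsto wa$, restricted to $a\neq0$, already names every nonzero point of $\grid(\Sigma^n)$ with at most $n$ letters. All names beginning with $0$ are then free for other purposes. We use them to encode the following problem.

\begin{fact}[Krob~\cite{Krob}; Almagor, Boker and Kupferman~\cite{ABK}]\label{fact:krob}
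Given a nondeterministic finite automaton with integer weights on its transitions, it is undecidable whether every word has an accepting run of total weight at most $0$.
\end{fact}

\begin{theorem}\label{thm:undec}
For each $k\ge2$, no algorithm decides, given a transducer for a subsequential enumerator $f$, whether $f$ satisfies the criterion.
\end{theorem}

\begin{proof}
Take an automaton as in Fact~\ref{fact:krob}, with alphabet $\Delta$ and weights $c(\tau)$. We may assume that it has one initial state. For large $\ell$, choose distinct words $h(\sigma)$, $\sigma\in\Delta$, and $\#$ in $\Sigma^\ell$. Extend $h$ to words, and let $H=h(\Delta^*)\#$. This is a prefix-free regular language. Also choose a prefix code consisting of a word $\langle\tau\rangle$ of length $\ell+c(\tau)$ for each transition $\tau$, and a word $\$$ of length $\ell-1$. For large $\ell$ this can be done by padding distinct words of a fixed length.

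Put $F(\lambda)=\lambda$. For $a\in\Sigma\setminus\{0\}$, $a'\in\Sigma$, $y\in H$ and $w,z\in\Sigma^*$, put
\begin{align*}
F(aw)&=wa &&\text{if $w$ has no prefix in $H$,}\\
F(ay)&=y,\quad F(aya'z)=yz,\\
F(0a\langle\tau_1\rangle\cdots\langle\tau_m\rangle\$z)&=h(v)\#za &&\text{if $\tau_1\cdots\tau_m$ is an accepting run on $v$.}
\end{align*}
For the last rule the transducer stores $a$, checks the run as it reads it, and writes $h(\sigma)$ for each transition with label $\sigma$. At the first error it stops writing for good. So every other input beginning with $0$ has its output in $h(\Delta^*)$. This describes a transducer with an end marker. By the first two rules, every word ending in a nonzero digit is an output. Hence $f=\grid\circ F$ is a subsequential enumerator. In the last rule, the length of the name minus the length of the output equals the weight of the run.

Suppose that every word has an accepting run of weight at most $0$. Then each word $wa$ with $a\ne0$ is the output of a name of length at most $|wa|$, by the first or the last rule. By Corollary~\ref{cor:onto}, $f$ satisfies the criterion.

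Suppose instead that $v$ has no such run. Let $y=h(v)\#$, and take a normal $x\in I(y)$. Since $a_n^f(x)\to x$, the point $a_n^f(x)$ is interior to $I(y)$ for large $n$. The output of any of its names then properly extends $y$. Such an output comes from the second rule, or from the last rule with a run on $v$. In both cases it is shorter than its name. So $k$ divides $b_n^f(x)$ for all large $n$. Thus $x$ is not $f$-equidistributed, although it is $f$-normal by Proposition~\ref{prop:dim}.
\end{proof}

\section{A pushdown and two-way counterexample of dimension zero}\label{sec:zero}

We now construct an enumerator that writes a run of ones only once the run is complete, and then repeats a short label that was read before it. While the names are too short to complete a long run in the expansion of $x$, the best approximation uses a shorter run, and so it always ends in the same label. Letting the labels count through the integers gives equidistribution at almost no cost in information.

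\smallskip\noindent\textbf{Definition of the enumerator.}
For a word $u=c_1\cdots c_m$, with reversal $\widetilde u$, and for $j\ge0$, put
\begin{align*}
A(u)&=(1c_11)\cdots(1c_m1), & R(u,j)&=A(u)\,0\,1^j\,0,\\
B(u)&=(1c_1)\cdots(1c_m), & G(u,j)&=B(u)\,0\,1^j\,0\,\widetilde u.
\end{align*}
The words $R(u,j)$ form a prefix code, and so do the words $G(u,j)$. Both $R(u,j)$ and $G(u,j)$ have length $3m+j+2$.

If $w$ does not begin with $0$, let $F(w)$ consist of the letters of $w$ in even positions. Otherwise write $w=0R(v_1,j_1)\cdots R(v_r,j_r)A(v)z$, taking first $r$ and then $|v|$ as large as possible, and put
\[
F(w)=0\,G(v_1,j_1)\cdots G(v_r,j_r)\,B(v).
\]
Let $f=\grid\circ F$.

\begin{lemma}\label{lem:machines}
The map $f$ is an SE, and $|F(w)|\le|w|$ for all $w$. The function $F$ is computed by a deterministic pushdown transducer with $\lambda$-moves and no end marker. It is also computed by a deterministic two-way finite-state transducer.
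\end{lemma}

\begin{proof}
We have $F(B(u))=u$, so the image of $f$ is dense. The length bound is clear. Inputs that do not begin with $0$ need only a finite control. On the other inputs, both machines write $0$ and then parse the blocks $R(u,j)$ with their finite control. They write $1c$ after each triple $1c1$, and they stop writing at the first error.

The pushdown machine pushes $u01^j$ while reading $R(u,j)$. On the last letter of the block it writes $0$. It then empties the stack by $\lambda$-moves, that is, without reading input, and writes the popped word $1^j0\widetilde u$.

The two-way machine has a read-only two-way input head and a one-way output. On the last letter of $R(u,j)$ it writes $0$ and walks left, writing $1^j0$ and then the middle letter of each triple. It recognizes the start of the block because each triple ends in $1$, while the letter before the block is $0$. It then returns to the end of the block without writing.
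\end{proof}

\noindent\textbf{Definition of the point.}
For $i\ge1$, let $u_i$ be the reversal of the base-$k$ numeral of $i$. Put
\[
P_i=0\,G(u_1,1)\,G(u_2,2)\cdots G(u_i,i),\qquad t_i=|P_i|=i^2/2+O(i\log i).
\]
Let $x$ be the number whose expansion extends all the $P_i$. We first determine its best approximations.

\begin{lemma}\label{lem:best}
Let $i$ be sufficiently large and $0\le j\le i$. Put $V=P_{i-1}G(u_i,j)$ and $n=|V|$. Then $a_n^f(x)=\grid(V)$.
\end{lemma}

\begin{proof}
The word $V$ is the output of a name of length $n$. If $j=i$, it is a prefix of $\seq_k(x)$. If $j<i$, then at their first difference $V$ has $0$ and $\seq_k(x)$ has $1$. So $\grid(V)\le x$.

Suppose that $|w|\le n$ and $\grid(V)\le f(w)\le x$. Both $V$ and $\seq_k(x)$ begin with $U=P_{i-1}B(u_i)0$, and $V$ has a nonzero digit after $U$. Hence $f(w)$ is interior to $I(U)$, and $U\sqsubseteq F(w)$. For large $i$ we have $|U|>t_i/2\ge n/2$, so $w$ begins with $0$.

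The words $B(u)0$ form a prefix code, and none of them is a prefix of a word $B(v)$. Parsing $F(w)$ from the left therefore shows that it begins with $P_{i-1}G(u_i,j')$ for some $j'$. Since $|F(w)|\le n$, we have $j'\le j$. If $j'<j$, then $f(w)<\grid(V)$. So $j'=j$ and $F(w)=V$.
\end{proof}

\begin{theorem}\label{thm:zero}
For each $k\ge2$ there are an SE $f=\grid\circ F$ and a computable point $x$ with the following properties. The function $F$ is computed both by a deterministic pushdown transducer with $\lambda$-moves and by a deterministic two-way finite-state transducer. The sequence $(k^na_n^f(x))$ consists of integers and is $k$-adically equidistributed, while $\dimFS^f(x)=0$.
\end{theorem}

\begin{proof}
Take $f$ and $x$ as above. Lemma~\ref{lem:machines} provides the machines, and $k^na_n^f(x)$ is an integer because $|F(w)|\le|w|$.

\smallskip\noindent\textbf{Part 1: equidistribution.}
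Fix $m$ and a residue $r$. For large $i$, Lemma~\ref{lem:best} applies to $i+1$ of the $i+O(\log i)$ indices $n\in(t_{i-1},t_i]$. For each of them $b_n^f(x)=\val(V)$, where $V$ ends in the numeral of $i$. Hence $b_n^f(x)\equiv i\pmod{k^m}$ once $i\ge k^m$. It follows that
\[
\#\{n\le t_N:b_n^f(x)\equiv r \pmod{k^m}\}=\sum_{\substack{i\le N\\ i\equiv r\ (\mathrm{mod}\ k^m)}}i+O(N\log N)=\frac{t_N}{k^m}+o(t_N).
\]
Since $t_{N+1}/t_N\to1$, the residue $r$ has frequency $k^{-m}$.

\smallskip\noindent\textbf{Part 2: dimension zero.}
The name $w_N=0R(u_1,1)\cdots R(u_N,N)$ has length $t_N$ and output $P_N$, so $|f(w_N)-x|<k^{-t_N}$. It consists of $N$ runs of ones and $O(N\log N)$ other letters. Let $T_L$ be an FST that decodes $1$ as $1^L$, and $0c$ as $c$ for each $c\in\Sigma$. Then
\[
K^{T_L}(w_N)\le t_N/L+O(NL+N\log N).
\]
Dividing by $t_N$ and letting $N\to\infty$ gives $\dimFS^f(x)\le1/L$ for every $L$.
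\end{proof}

The two-way machine runs in linear time with constant work space. This does not conflict with Corollary~\ref{cor:time}, because it writes on a separate output tape. It shows that the restriction to one tape in that corollary is necessary.

\section{Discussion and open questions}

Equidistribution implies $f$-normality for all enumerators whose digits are written by a one-way finite-state transducer. With a stack or a two-way head, an equidistributed point can have dimension zero. The stack in our example holds both a counter and a label, and it is emptied by $\lambda$-moves. Does Theorem~\ref{thm:sound} remain true for one-counter transducers? The proof of Lemma~\ref{lem:exchange} does not apply as it stands, since exchanging two loops may change the outcome of a zero test.

The full criterion holds for a sequential enumerator exactly when it is piecewise coherent, and it is undecidable for subsequential enumerators. In the reduction, runs of negative weight give outputs longer than their names, so Theorem~\ref{thm:undec} relies on the integer part in the definition of $b_n^f$. We do not know whether the criterion is decidable for subsequential or rational enumerators with $|F(w)|\le|w|$ for all $w$, where no rounding occurs.

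\end{document}
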